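# How many entries does it take to find a good submatrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

To check that an $r\times r$ submatrix of an $n\times n$ matrix is dominant, it is enough to read its rows and columns. We ask how many entries must be read to *find* a dominant submatrix of an arbitrary real matrix, given one nonsingular $r\times r$ submatrix to start from. Only entries are counted, not arithmetic operations. For fixed $r$ and large $n$, the answer for randomized algorithms is $n^{2-\Theta(1/r)}$: an expected $O(n^{2-1/(r+1)})$ entries suffice for every matrix, and $\Omega(n^{2-11/r})$ are necessary in the worst case. With a fixed positive tolerance in the definition of dominance, the answer drops to $\Theta(n^{3/2})$ for every fixed $r$. Deterministic algorithms need $\Omega(n^2)$ entries in both cases.

## 1 Introduction

Cross approximation replaces a matrix by

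$$A(:,\mathcal J)\,A(\mathcal I,\mathcal J)^{-1}A(\mathcal I,:),\qquad |\mathcal I|=|\mathcal J|=r. \tag{1}$$

It is used when the entries of $A$ are too expensive to compute in full. Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin [1] proposed to look for a *dominant* submatrix $A(\mathcal I,\mathcal J)$, one whose volume cannot be increased by exchanging a single row or a single column. Their `maxvol` algorithm performs such exchanges. In practice it stops when no exchange gains more than a factor $1+\delta$.

Dominance can be verified from the fewer than $2nr$ entries that appear in (1). If $A$ has rank exactly $r$, as in the application in [1], the same number suffices to find a dominant submatrix, because any nonsingular cross determines $A$. What happens for other matrices? Can one always find a dominant submatrix while leaving almost all of $A$ unread?

Let $Q_{r,\delta}(n)$ be the expected number of entries read, on its worst input, by the best randomized algorithm with tolerance $\delta$. We prove that for fixed $r$ and large $n$,

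$$c_r\,n^{\max(3/2,\;2-11/r)}\le Q_{r,0}(n)\le 3n^{2-1/(r+1)}+rn, \tag{2}$$

$$c\,n^{3/2}\le Q_{r,\delta}(n)\le C r^2\delta^{-1/2}n^{3/2}\qquad(0<\delta\le1). \tag{3}$$

Here $c,C>0$ are absolute constants and $c_r>0$ depends only on $r$. Thus a vanishing fraction of the entries always suffices, whatever the rank or conditioning of $A$. Without a tolerance the exponent tends to $2$ as $r$ grows, and with a fixed tolerance it stays at $3/2$.

We know of no earlier $o(n^2)$ bound for arbitrary matrices and $r\ge2$. The closest work is Osinsky's analysis [2] of two-sided `maxvol`, which bounds the swaps in one pass over the rows or columns and keeps the number of passes as a parameter. The searches in [3, 4] have bounded length, but they inspect the whole matrix. An accurate low-rank approximation cannot be guaranteed from $o(n^2)$ entries [5]. This does not settle our question, since dominance alone does not guarantee accuracy.

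For $r=1$ a dominant entry is a rook pivot [6], and the standard methods for local search apply. These are Aldous's random warm start [7], which gives $O(n^{3/2})$, and adversarial or hidden paths [7–10]. We claim no novelty in that case. For $r\ge2$, Aldous's general bound is of order $n^{r+1/2}$, which exceeds the size of the matrix. The general lower bounds do not transfer either, because the volumes of different submatrices cannot be prescribed independently.

### 1.1 Notation

Matrices are real, and $A$ is $n\times n$ with $n\ge r$. A *line* is a row or a column. The *cross* of a submatrix consists of the lines of $A$ through it. We write $|H|=\max|h_{ij}|$, and $\sigma_1(H)\ge\sigma_2(H)\ge\dots$ for the singular values. The *volume* of a square matrix is the modulus of its determinant.

### 1.2 Definitions and basic lemmas

**Definition 1.** Let $\delta\ge0$. A nonsingular $r\times r$ submatrix $B=A(\mathcal I,\mathcal J)$ is *$\delta$-dominant* if

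$$|A(:,\mathcal J)B^{-1}|\le1+\delta,\qquad |B^{-1}A(\mathcal I,:)|\le1+\delta.$$

By Cramer's rule, this means that no exchange of one line multiplies the volume by more than $1+\delta$. For $\delta=0$ it is dominance in the sense of [1, Definition 4].

**Definition 2.** An *algorithm* receives the position of a nonsingular $r\times r$ *starting submatrix*, reads entries of $A$ adaptively, and returns the position of a submatrix. Its *cost* is the number of distinct entries read. Arithmetic is exact and free. The quantity $Q_{r,\delta}(n)$ is the infimum of the worst-case expected cost over randomized algorithms that always return a $\delta$-dominant submatrix.

The starting submatrix plays the same role as in `maxvol`. Without it, even locating a nonzero entry could take order $n^2$ reads.

We need two standard facts about Gaussian elimination. Put $\Gamma=r4^r$.

**Lemma 1.** *Let $B=L\operatorname{diag}(p_1,\dots,p_i)U$, where $i\le r$ and $L,U$ are unit triangular with $|L|,|U|\le1$. Then $\Gamma\sigma_i(B)\ge r\min_c|p_c|$.*

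*Proof.* The absolute row and column sums of $L^{-1}$ and $U^{-1}$ are at most $2^{i-1}$. Hence so are their spectral norms. $\square$

**Lemma 2.** *Let $C_0$ be the submatrix of $H$ selected by $r$ steps of complete pivoting, completed arbitrarily if the remainder vanishes. Then $\sigma_i(C)\le\Gamma\sigma_i(C_0)$ for every $r\times r$ submatrix $C$ of $H$ and every $i\le r$.*

*Proof.* Let $p_c$ be the pivots. The matrix $H$ is within $|p_c|$, entrywise, of a matrix of rank less than $c$. Hence $\sigma_i(C)\le r\min_{c\le i}|p_c|$. If this minimum is positive, apply Lemma 1 to the leading $i\times i$ block of $C_0$. $\square$

## 2 Algorithms

### 2.1 Exact dominance

Order the $r$-sets of rows by

$$\nu(\mathcal I)=\max_{\mathcal J}|\det A(\mathcal I,\mathcal J)|,$$

breaking ties in a fixed way. Let $\operatorname{best}(R)$ be the greatest $r$-subset of a set of rows $R$. It can be computed once these rows have been read.

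**Algorithm 1.**

0. Put each row into $R_0$ independently with probability $\rho=\min(1,2n^{-1/(r+1)})$. Let $R$ consist of $R_0$ and the starting rows. Read these rows.
1. Let $\mathcal I=\operatorname{best}(R)$, choose $\mathcal J$ attaining $\nu(\mathcal I)$, and read the columns $\mathcal J$.
2. If some row of $A(:,\mathcal J)A(\mathcal I,\mathcal J)^{-1}$ has an entry of modulus greater than $1$, read that row of $A$, add it to $R$, and go to step 1. Otherwise return $(\mathcal I,\mathcal J)$.

**Theorem 1.** *Algorithm 1 returns a dominant submatrix at expected cost at most $3n^{2-1/(r+1)}+rn$.*

*Proof.* Throughout, $\nu(\mathcal I)>0$. Each added row strictly increases $\nu(\operatorname{best}(R))$, so the sets $\mathcal I$ are distinct and the algorithm stops. At that point no row exchange increases the volume by step 2, and no column exchange does by the choice of $\mathcal J$.

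We count iterations by the argument of Clarkson and Shor [11]. Every set $\mathcal I$ that occurs satisfies $\mathcal I=\operatorname{best}(R_0\cup\mathcal I)$. For a fixed $\mathcal I$, the set $R_0\cup\mathcal I$ has the distribution of $R_0$ conditioned on $\mathcal I\subset R_0$. The expected number of iterations is therefore at most

$$\sum_{\mathcal I}\Pr\{\mathcal I=\operatorname{best}(R_0\cup\mathcal I)\}
=\rho^{-r}\sum_{\mathcal I}\Pr\{\mathcal I\subset R_0,\ \mathcal I=\operatorname{best}(R_0)\}\le\rho^{-r}.$$

So the expected cost is at most $\rho n^2+rn+(r+1)n\rho^{-r}$. For $\rho<1$ this gives the claim, since $r+1\le2^r$. For $\rho=1$ the claimed bound exceeds $n^2$. $\square$

Step 1 is an exhaustive search, so Algorithm 1 may use $n^{O(r)}$ arithmetic operations.

### 2.2 Dominance with a tolerance

We first run Gaussian elimination with sampled pivots. This gives a model $\tilde A$ whose error is under control at all but a few positions. We then start short runs of `maxvol` with the help of the model. Each run either finishes or discovers one of those positions. Put

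$$N=\lceil r\delta^{-1/2}n^{3/2}\rceil,\qquad T=\left\lceil\frac{r\log(3\Gamma^3)}{\log(1+\delta)}\right\rceil.$$

**Algorithm 2.**

0. Let $S_1=A$ and call all lines active.
1. For $c=1,\dots,r$:
   - Sample $N$ independent uniform positions among those whose row and column are both active. Let $p_c=S_c(i_c,j_c)$ be a sampled value of largest modulus. If there are no such positions, put $p_c=0$. If $p_c=0$, go to step 2.
   - Deactivate and read in full row $i_c$, column $j_c$, every active row $i$ with $|S_c(i,j_c)|>|p_c|$, and every active column $j$ with $|S_c(i_c,j)|>|p_c|$.
   - Define $S_{c+1}=S_c-S_c(:,j_c)S_c(i_c,:)/p_c$.
2. Choose $c^*$ minimizing $|p_c|$ and put $\beta=|p_{c^*}|$. Let $B$ be the submatrix on the pivot lines if $\beta>0$, and the starting submatrix otherwise.
3. Let $\tilde A$ equal $A$ at the positions read so far, and $A-S_{c^*}$ elsewhere. Select $(\mathcal I',\mathcal J')$ by $r$ steps of complete pivoting on $\tilde A$. Read the submatrix $H$ of $A$ on these lines and the lines of $B$. Select $C_0$ by $r$ steps of complete pivoting on $H$.
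4. Starting from $C_0$, repeat $T+1$ times: read the current cross, return the current submatrix if it is $\delta$-dominant, and otherwise make an exchange that gains more than $1+\delta$. If nothing has been returned, go to step 3.

The matrices $A-S_c$ are known from the pivot lines, so a value of $S_c$ costs at most one read.

**Theorem 2.** *For $0<\delta\le1$, Algorithm 2 returns a $\delta$-dominant submatrix at expected cost $O(r^2\delta^{-1/2}n^{3/2})$. Its number of arithmetic operations is polynomial in $n$ and $1/\delta$.*

*Proof.* Let $X_c$ be the number of positions available for sampling at stage $c$ where $|S_c(i,j)|>|p_c|$, and put $X=\sum_cX_c$. One further sample would strictly exceed all $N$ samples in modulus with probability at most $1/(N+1)$. Hence

$$\mathbb EX\le rn^2/N.$$

Step 1 costs at most $rN+n(2r+X)$.

Call a position *wrong* if $|a_{ij}-\tilde a_{ij}|>\beta$. Positions unread after step 1 were available at every stage, so at most $X$ positions are wrong at first. Updating $\tilde A$ corrects those that have been read and creates no others.

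The matrix $B$ is nonsingular and satisfies $r\beta\le\Gamma\sigma_r(B)$. This is trivial for $\beta=0$. For $\beta>0$ it follows from Lemma 1, because deactivation keeps all multipliers inside $B$ at most $1$ in modulus. Lemma 2 for $H$ now shows that $C_0$ is nonsingular and that, for $i\le r$,

$$r\beta\le\Gamma^2\sigma_i(C_0),\qquad \sigma_i(A(\mathcal I',\mathcal J'))\le\Gamma\sigma_i(C_0).$$

Consider a round of steps 3–4 in which neither $H$ nor any of the crosses read contains a wrong position. Let $C$ be a submatrix whose cross is read in this round, and let $\tilde C$ be its counterpart in $\tilde A$. Weyl's inequality and Lemma 2 for $\tilde A$ give

$$\sigma_i(C)\le\sigma_i(\tilde C)+r\beta
\le\Gamma\bigl(\sigma_i(A(\mathcal I',\mathcal J'))+r\beta\bigr)+r\beta
\le3\Gamma^3\sigma_i(C_0).$$

Thus $|\det C|\le(3\Gamma^3)^r|\det C_0|$. The submatrix reached after $T$ exchanges would violate this inequality, so the round returns an answer.

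Every unsuccessful round therefore corrects a wrong position, and there are at most $X+1$ rounds. Each costs $O(n(r+T))=O(nr^2/\delta)$. The expected total is

$$O\!\left(rN+\frac{nr^2}{\delta}\Bigl(1+\frac{rn^2}{N}\Bigr)\right).$$

This is the stated bound when $\delta\ge1/n$. For smaller $\delta$ the stated bound exceeds $n^2$. Finally, each round takes polynomially many operations, and $X\le rn^2$. $\square$

## 3 Lower estimates

An always correct algorithm of expected cost $Q$, stopped after $2Q$ reads, succeeds with probability at least $1/2$. It is therefore enough to study algorithms with a fixed budget and this success probability.

### 3.1 A hidden chain

Both lower bounds rest on one search problem. Let $\Sigma$ be a set of $M$ *words*, and let $k,d,\ell$ be positive integers with

$$d\le 2k,\qquad \ell\ge4,\qquad 4k\ell\le M,\qquad \ell^{d+1}\le M^d. \tag{4}$$

A *key* $K_t$, $0\le t\le\ell$, has $k$ input words $x_{t,a}$ and $k$ output words $y_{t,a}$, $1\le a\le k$. Take any distribution in which the keys are independent and any $d$ words of one key are independent and uniform. Call it the *free* distribution. The *chain* is obtained by conditioning on the event that no two keys agree in any of the $2k$ places.

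A free key agrees somewhere with one of $\ell$ given keys with probability at most $2k\ell/M\le1/2$. Adding keys one at a time, we obtain the following rule.

> $(*)$ Given all but $j$ keys of the chain, any event concerning those $j$ keys has probability at most $2^j$ times its free probability.

There are $4k$ tables with cells $\Sigma\times\Sigma$, indexed by $(c,a)\in\mathbb Z_4\times\{1,\dots,k\}$. For $1\le t\le\ell$, the *mark* $(t,a)$ lies in cell $(y_{t-1,a},x_{t,a})$ of table $(t\bmod4,a)$. The $k$ marks with a given $t$ form *link* $t$. Each row and each column of a table contains at most one mark. A *probe* of a cell returns the name of its mark, if there is one.

**Lemma 3.** *A randomized algorithm that knows $K_0$ and makes $N\le\ell M/(64k)$ probes finds a mark of link $\ell$ with probability at most $1/4$.*

*Proof.* We may assume that the algorithm is deterministic and never repeats a probe. Put $\gamma=4kN/M^2$. By (4), $\gamma\le1/64$ and $\ell\gamma^d\le1/16$.

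Call a link *open* once one of its marks has been found. An *island* is a maximal interval of open links that does not contain link 1. An *accident* occurs when an island contains link $\ell$, or contains at least $d$ found marks.

*Accidents are unlikely.* Suppose that the first accident concerns the links $u+1,\dots,v$, with $h$ found marks. Then $u\ge1$ and $h\ge v-u$. No mark of link $u$ or link $v+1$ has been found. Each of the keys $K_u,\dots,K_v$ is involved in at most $d$ found marks, because those found before the last probe lay in a single island.

Fix $u,v$, the names of the $h$ marks, and the numbers of the probes that found them. Condition on the keys outside $K_u,\dots,K_v$. These data determine all answers up to the accident, and hence all probed cells. The event therefore prescribes $2h$ words, at most $d$ in each key. By $(*)$ its probability is at most $2^{h+1}M^{-2h}$.

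Given $h$ and one end of the island, there are at most $2^{h-1}k^h$ sets of marks. Indeed, list them starting from that end, so that each lies in the same link as its predecessor or in the next one. There are at most $N^h$ choices of probe numbers. The probability of an accident is thus at most

$$\ell\sum_{h\ge d}\gamma^h+\sum_{h\ge1}\gamma^h\le2\ell\gamma^d+2\gamma\le\frac5{32}.$$

*Success without an accident is unlikely.* In this case all links are eventually open. Before each probe, let $f\ge0$ be the largest number such that links $1,\dots,f$ are open. Call a find in link $f+1$ a *step*, and a find in a later link *lucky*. Each link has either one step and no lucky find, or some lucky finds and no step. Steps occur in increasing order of links.

Fix the record of all steps and lucky finds, consisting of their names and probe numbers. Let it contain $g$ steps and $h$ lucky finds. The record determines $f$ at all times. Any unrecorded probe finds either nothing or a mark in links $1,\dots,f$. By induction, each probed cell is a function of $K_0,\dots,K_f$.

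Consequently a step in link $t$ prescribes a word of $K_t$ as a function of earlier keys. A lucky find in link $t$ prescribes a word of $K_{t-1}$ and a word of $K_t$ as functions of $K_0,\dots,K_{t-2}$. The lucky finds involving one key lie in a single island just after the last of them is made, so there are at most $d-1$ of them. Hence at most $d$ words are prescribed in each key. Exposing the keys in order and using $(*)$, we bound the probability of the record by $2^\ell M^{-g-2h}$.

Now sum over the records. The probe numbers of the steps can be chosen in at most $N^g/g!$ ways. Each link without a step contributes at most $(1+N/M^2)^k-1\le\gamma$. Since

$$(kN/M)^g/g!\le8^{-g}e^{8kN/M}\le8^{-g}e^{\ell/8},$$

the sum is at most

$$2^\ell\sum_g\binom\ell g\frac{(kN/M)^g}{g!}\gamma^{\ell-g}
\le\left(2e^{1/8}\cdot\frac9{64}\right)^{\ell}\le\frac1{16}.$$

The two bounds add up to less than $1/4$. $\square$

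### 3.2 Arbitrary tolerance

**Theorem 3.** *Let $\delta\ge0$, and let $n'=n-r+1$ exceed a suitable absolute constant. Suppose that an algorithm has cost at most $N$ and finds a $\delta$-dominant submatrix of every input with probability at least $1/2$. Then $N\ge c\,(n')^{3/2}$ with an absolute $c>0$. If the algorithm is deterministic, then $N\ge(n')^2/16$.*

*Proof.* First let $r=1$. A *staircase* is given by distinct lines $\lambda_{-1},\lambda_0,\dots,\lambda_\ell$, alternately columns and rows. Its matrix has the entry $(2+\delta)^t$ at the intersection of $\lambda_{t-1}$ and $\lambda_t$, and zeros elsewhere. Only the last of these entries is $\delta$-dominant. The first is supplied as the start.

For the randomized bound take $k=d=1$, $M=\lfloor(n-1)/2\rfloor$, $\ell=\lfloor\sqrt M\rfloor$, and keys with $x_{t,1}=y_{t,1}$. Label $2M$ rows by $\{0,2\}\times\Sigma$ and $2M$ columns by $\{1,3\}\times\Sigma$. Let $\lambda_{-1}$ be a further column, and let $\lambda_t=(t\bmod4,x_{t,1})$. Reading an entry takes at most one probe, and a correct output lets us find link $\ell$ with one more. Lemma 3 gives $N+1>\ell M/64$.

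For the deterministic bound we build the staircase during the run, beginning with column 1 and row 1. Reads are answered according to the current staircase. Call a line *heavy* if at least $n/4$ of its entries have been read. Whenever the last line becomes heavy, append a crossing line that is not heavy, is not column 1, and meets the last line at an unread position. This line is new, because all earlier lines except possibly column 1 are heavy.

While fewer than $n^2/16$ entries have been read, fewer than $n/4$ crossing lines are heavy. The last line has at most $\lceil n/4\rceil$ entries read. Hence there are more than $n/2-2$ choices. If the algorithm stops within this budget, append one more line so that the new entry is not at the returned position. All answers remain valid, and the output is wrong.

Now let $r\ge2$. Choose an $n\times(r-1)$ matrix $U=\left[\begin{smallmatrix}I\\ Z\end{smallmatrix}\right]$ with all maximal minors nonzero and $|Z|<1/(r(1+\delta))$. For a staircase matrix $A'$ of order $n'$, put

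$$A=UU^T+\varepsilon\begin{bmatrix}0&0\\0&A'\end{bmatrix}.$$

There are finitely many staircases, so one small $\varepsilon>0$ will serve for all of them.

Let $A(\mathcal I,\mathcal J)$ be $\delta$-dominant, and let $\mathcal J_0\subset\mathcal J$ have $r-1$ elements. Every row of

$$A(:,\mathcal J_0)\,U(\mathcal J_0,:)^{-T}=U+O(\varepsilon)$$

is a combination of its rows $\mathcal I$ with coefficients of modulus at most $1+\delta$. If some $a<r$ were missing from $\mathcal I$, the entry $(a,a)$ would give $1\le r(1+\delta)|Z|+O(\varepsilon)$, which is false. So $\mathcal I$, and likewise $\mathcal J$, contains $1,\dots,r-1$.

The determinants of such submatrices are exactly the numbers $\varepsilon a'_{ij}$. Thus the start for $A'$ gives a start for $A$, and a solution for $A$ gives a solution for $A'$ at no greater cost. $\square$

Theorems 2 and 3 prove (3).

### 3.3 From sums to volumes

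For very small $\delta$, a matrix can encode a much richer search. Split the rows into $r$ nonempty groups, and the columns likewise. A *transversal* $(\mathcal I,\mathcal J)$ takes one line from each group. Given a matrix $W$, call a transversal *stable* if no exchange within a group increases

$$\Phi(\mathcal I,\mathcal J)=\sum_{i\in\mathcal I,\,j\in\mathcal J}w_{ij}.$$

**Lemma 4.** *For every $r$ there is $\kappa_r>0$ such that the following holds for $n\ge2$ and any such grouping. To each integer matrix $W$ with $|W|\le n^6$ one can assign a matrix $A$ so that:*

1. *$a_{ij}$ depends on $W$ only through $w_{ij}$;*
2. *every transversal submatrix of $A$ is nonsingular;*
3. *every $n^{-\kappa_r}$-dominant submatrix of $A$ is a stable transversal.*

*All these matrices lie within $1/n$, entrywise, of one rank-$r$ matrix with entries in $\{1,2\}$.*

*Proof.* Here $O^*(x)$ denotes a quantity of norm at most $n^cx$, with $c$ depending only on $r$. We take $\eta=n^{-\kappa_r/2}$, where $\kappa_r$ is large compared with these exponents.

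For a row $i$ in group $a$, let row $i$ of an $n\times r$ matrix $U$ be $e_a^T+\eta\xi_i$, where the $a$-th coordinate of $\xi_i$ is zero. We claim that the $\xi_i=O^*(1)$ can be chosen so that

$$U(\mathcal I,:)^{-1}=O^*(1/\eta)\quad\text{for every $r$-set }\mathcal I. \tag{5}$$

In each group met by $\mathcal I$ choose a representative. Subtract its row from the other rows of $\mathcal I$ in that group, and divide the differences by $\eta$. The resulting matrix has a limit as $\eta\to0$. Up to sign, the determinant of the limit is the minor formed by the differences of the $\xi_i$ in the coordinates of the groups missed by $\mathcal I$. This is a nonzero polynomial in the $\xi_i$.

The product of these polynomials over all $\mathcal I$ has degree at most $rn^r$, so it is nonzero at an integer point with coordinates in $[0,rn^r]$. For this choice the limits are nonsingular integer matrices of norm $O^*(1)$. Their inverses are $O^*(1)$, and (5) follows. Construct $V$ for the columns in the same way.

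Let $G=I+\mathbf 1\mathbf 1^T$, of order $r$. Its inverse $I-\mathbf 1\mathbf 1^T/(r+1)$ has no zero entries. For $i$ in row group $a$ and $j$ in column group $b$, put $f_{ij}=w_{ij}/(G^{-1})_{ba}$, and define

$$A=UGV^T+\eta^{3/2}F.$$

Property 1 is clear. The last assertion holds because $a_{ij}=G_{ab}+O^*(\eta)$.

Suppose that $A(\mathcal I,\mathcal J)$ is $\eta^2$-dominant. By (5) for $V$,

$$A(:,\mathcal J)\bigl(GV(\mathcal J,:)^T\bigr)^{-1}=U+O^*(\eta^{1/2}).$$

Every row of this matrix is a combination of its rows $\mathcal I$ with coefficients of modulus at most $2$. If $\mathcal I$ missed group $a$, the $a$-th coordinate of a row in that group would give $1=O^*(\eta^{1/2})$, which is impossible. The same applies to $\mathcal J$, so $(\mathcal I,\mathcal J)$ is a transversal.

For any transversal, ordered by groups, $U(\mathcal I,:)$ and $V(\mathcal J,:)$ have unit diagonal and off-diagonal part $O^*(\eta)$. Their determinants are $1+O^*(\eta^2)$. Since $\operatorname{tr}(G^{-1}F(\mathcal I,\mathcal J))=\Phi(\mathcal I,\mathcal J)$, we get

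$$\det A(\mathcal I,\mathcal J)=\det G\,\bigl(1+\eta^{3/2}\Phi(\mathcal I,\mathcal J)+O^*(\eta^2)\bigr).$$

This proves property 2. An exchange that increases the integer $\Phi$ multiplies the volume by at least $1+\eta^{3/2}-O^*(\eta^2)>1+\eta^2$, which proves property 3. $\square$

### 3.4 Exact dominance

**Theorem 4.** *Fix $r\ge13$ and put $d=\lfloor(r-3)/10\rfloor$. Let $n$ be sufficiently large and $0\le\delta\le n^{-\kappa_r}$. An algorithm of cost at most $N$ that finds a $\delta$-dominant submatrix of every input with probability at least $1/2$ satisfies*

$$N\ge c_r\,n^{2-1/(d+1)}.$$

*This holds even if the inputs are restricted to lie within $1/n$, entrywise, of a certain known rank-$r$ matrix with entries in $\{1,2\}$.*

In a staircase, one lucky entry lets an algorithm jump ahead. We now protect the keys by Shamir's secret sharing [12], so that it takes $d$ words to determine a key. We then build a sum $\Phi$ whose stable transversals all reveal the last link. The use of weights of different scales [13], of a clock [14], and of sending invalid states back to the start [15] is borrowed from the literature on local search.

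**The keys.** Take a prime $q\ge\max(8d,128)$ and set

$$\Sigma=\mathbb F_q^{d+1},\qquad M=q^{d+1},\qquad \ell=q^d,\qquad k=2d.$$

Then (4) holds. Fix distinct labels $z_0,\dots,z_\ell\in\Sigma$. The free key $K_t$ is a uniformly random polynomial of degree at most $d$, with coefficients in $\Sigma$ and constant term $z_t$. Its words are $x_{t,a}=K_t(a)$ and $y_{t,a}=K_t(k+a)$. Any $d$ of them are independent and uniform, by interpolation.

Call the chain *unambiguous* if the following holds for each $1\le t\le\ell$. Whenever polynomials $K,K'$ of degree at most $d$ have constant terms $z_{t-1},z_t$, and cell $(K(k+a),K'(a))$ of table $(t\bmod4,a)$ is marked for every $a$, we have $(K,K')=(K_{t-1},K_t)$.

**Lemma 5.** *The chain is unambiguous with probability at least $7/8$.*

*Proof.* Let a false pair use the marks $(s_a,a)$, where $s_a\equiv t\pmod4$. If $t$ occurred $d$ times among the $s_a$, then both polynomials would agree with the true ones at $0$ and at $d$ other points, and the pair would be true. A value $s\ne t$ occurs at most $d$ times, because $K'\ne K_s$. So every value occurs at most $d$ times.

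For fixed $t$ and such a list $(s_a)$, the $2k$ words $y_{s_a-1,a},x_{s_a,a}$ are independent and uniform in the free distribution. They belong to at most $2k$ keys, and there are $M^{2d}$ possible pairs $(K,K')$. By $(*)$, a false pair exists with probability at most

$$\ell^{k+1}\,2^{2k}M^{2d-2k}=(16/q)^d\le1/8.\qquad\square$$

**The registers.** A *register* is a group of lines, one for each of its possible values, so a transversal assigns it a value. We use four *banks*, indexed by $\mathbb Z_4$. Each has $m=5d+1$ registers, in this order:

- $k$ input registers, holding words;
- $d+1$ coordinate registers, holding polynomials over $\mathbb F_q$ of degree at most $d$;
- $k$ output registers, holding words.

Every register may also be *blank*, and so has $M+1$ values. In even banks the input and output registers are row groups and the coordinate registers are column groups. In odd banks the roles are reversed.

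Two nonblank registers are in *conflict* in the following cases.

- In one bank, coordinate register $b$ holds $g$, and input register $a$ holds a word whose $b$-th coordinate is not $g(a)$. The same rule applies to output register $a$, with $g(k+a)$.
- Output register $a$ of bank $c-1$ holds $y$, input register $a$ of bank $c$ holds $x$, and cell $(y,x)$ of table $(c,a)$ is empty.

Number the registers cyclically as $v_s=v_{s+4m}$, with $v_{cm+1},\dots,v_{(c+1)m}$ forming bank $c$. A conflict always joins a row group and a column group at cyclic distance at most $3d<m$.

The integers $1,\dots,L$, where $L=(\ell+1)m$, are called *slots*. Slots $tm+1,\dots,(t+1)m$ belong to key $t$. Their *true values* are the inputs, the coordinate polynomials and the outputs of $K_t$. For a slot of key 0, only the true value is *admissible*. For coordinate slot $b$ of a later key $t$, a polynomial is admissible if its constant term is the $b$-th coordinate of $z_t$. For all other slots, every nonblank value is admissible.

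**Lemma 6.** *Let the chain be unambiguous and $s\le L$. If the registers of the slots $\max(1,s-3m+2),\dots,s$ hold values admissible for these slots, without conflicts, then they hold the true values.*

*Proof.* If the interval starts at slot 1, its slots of key 0 are true by admissibility. Otherwise it has $3m-1$ slots and contains two complete consecutive keys. These are true by unambiguity.

Truth now propagates to the right. An output determines the corresponding input of the next key, since a row of a table has at most one mark. The $k\ge d+1$ inputs determine each coordinate polynomial, and these determine each output. Propagation to the left is the same, using the columns of the tables. $\square$

**The clocks.** Add one row group and one column group, called *clocks*, with readings $\tau,\tau'\in\{0,\frac12,1,\dots,L\}$. Row registers are *watched* by the column clock, and column registers by the row clock. A clock reading $\theta$ *demands* the slots $s$ with $\theta-3m<s\le\theta$. It *invites* $\theta+\frac12$ if this number is a slot.

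Define five penalties.

- $P_1$ is the number of conflicts.
- $P_2$ is the number of slots $s$ such that the clock watching $v_s$ demands $s$, but the value of $v_s$ is not admissible for $s$.
- $P_3$ is $0$ if $|\tau-\tau'|\le\frac12$, and otherwise is the number of nonzero readings.
- $P_4=2(2L-\tau-\tau')$.
- $P_5$ is a sum over the registers. A register contributes $0$ if it is $v_s$ for a slot $s$ invited by its watching clock and its value is admissible for $s$. Otherwise it contributes $1$ if it is blank and $2$ if it is not.

**Lemma 7.** *Let the chain be unambiguous. If no change of one register or one clock decreases $(P_1,\dots,P_5)$ lexicographically, then the registers of the last $3m-1$ slots hold their true values.*

*Proof.* We have $P_1=0$, since a conflicting register could be made blank. Next $P_2=0$, since an offending clock could be reset to zero. Then $P_3=0$, since otherwise resetting a nonzero clock would decrease $P_3$ and keep $P_1=P_2=0$.

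Suppose that the smaller reading $\theta$ is less than $L$. Advancing a clock with this reading by $\frac12$ keeps $P_1=P_3=0$ and decreases $P_4$, so it must increase $P_2$. Therefore $s=\theta+\frac12$ is a slot, this clock watches $v_s$, and the value of $v_s$ is not admissible for $s$.

Both readings lie in $\{s-\frac12,s\}$, so both clocks demand the slots $\max(1,s-3m+1),\dots,s-1$. Their registers hold the true values by Lemma 6. No slot outside $\max(1,s-3m),\dots,s$ is demanded or invited. Every register not belonging to a slot of this last interval is therefore blank, since otherwise blanking it would decrease $P_5$ and change no other penalty.

Since $3d<m$, every other register within cyclic distance $3d$ of $v_s$ is either blank or holds the true value of one of the slots $s-3d,\dots,s-1$. Writing the true value of slot $s$ into $v_s$ thus creates no conflict. It keeps $P_2=0$, because the clock watching $v_s$ demands no slot of this register. It leaves $P_3$ and $P_4$ unchanged and decreases $P_5$, a contradiction.

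So both clocks read $L$, and Lemma 6 applies with $s=L$. $\square$

*Proof of Theorem 4.* The construction has $2m+1=10d+3\le r$ groups on each side. Add groups of one line, which affect no penalty, until there are $r$. Each side now has at most $2rM$ lines.

Let $q$ be the largest prime with $2rq^{d+1}\le n$. Bertrand's postulate gives $q\ge\frac12(n/2r)^{1/(d+1)}$, so $q\ge\max(8d,128)$ for large $n$. Bring each side up to exactly $n$ lines by duplicating a blank value.

Each penalty is a sum of nonnegative integer terms, each depending on the values of one row group and one column group. For large $n$, every penalty is at most $2n$. Hence

$$\Phi=-\sum_{j=1}^5(2n+1)^{5-j}P_j$$

is the transversal sum of an integer matrix $W$ with $|W|\le n^6$. Increasing $\Phi$ is the same as decreasing the penalties lexicographically. Apart from $K_0$, the chain enters $W$ only through conflicts of the second kind, so each entry of $W$ can be computed from $K_0$ and at most one probe.

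Let $A$ be the matrix given by Lemma 4, and run the algorithm on it with a fixed transversal as the start. By Lemma 5, with probability at least $\frac12-\frac18$ the algorithm succeeds and the chain is unambiguous. Its output is then a stable transversal, which contains $y_{\ell-1,1}$ and $x_{\ell,1}$ by Lemma 7. One more probe finds a mark of link $\ell$. As $\frac38>\frac14$, Lemma 3 gives

$$N+1>\frac{\ell M}{64k}=\frac{q^{2d+1}}{128d}.$$

The lower bound on $q$ completes the proof. $\square$

For $r\ge23$ we have $d+1\ge(r-2)/10\ge r/11$. For $r\le22$ we have $2-11/r\le3/2$. Theorems 1, 3 and 4 therefore prove (2).

## 4 Conclusion and future work

For fixed $r$, given a nonsingular start, a randomized algorithm can find a dominant submatrix of any matrix from an expected $o(n^2)$ entries. No deterministic algorithm has such a guarantee. With a fixed positive tolerance the optimal order is $n^{3/2}$. Without a tolerance the exponent is $2-\Theta(1/r)$, and for $r\ge23$ it is at least $5/3$, even near a known matrix of rank $r$. The tolerance in `maxvol` thus changes the complexity of the problem itself.

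We have not determined the exact exponent for $\delta=0$ and $r\ge2$. For $r=2$ it lies between $3/2$ and $5/3$. Our algorithms also save only entries, and it remains to see whether the arithmetic of Algorithm 2 can be reduced to order $n^{3/2}$ as well.
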